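\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathpartir}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Kind}{\mathsf{Kind}}
\newcommand{\ra}{\rightarrow}
\newcommand{\lra}{\hookrightarrow}
\newcommand{\df}{\coloneqq}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\lv}[2]{#1^{(#2)}}

\title{Small Inductive-Inductive Types for Free\\ in the Calculus of Constructions with $\eta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interpretation transfers proofs for free when it turns the rewrite rules of the source theory into conversions of the target theory. We show that, for a large class of dependently typed rules, the target needs neither rules nor axioms. The class contains strictly positive inductive, inductive-inductive and small inductive-recursive definitions, possibly infinitary, with their structurally recursive functions. There are two restrictions: recursion computes objects and not types, and a constructor with recursive arguments takes no type argument besides its parameters. Every such theory has a compositional interpretation in the pure Calculus of Constructions with $\beta\eta$-conversion. Dependent eliminators become closed terms, and their computation rules become conversions on open terms. We also prove that $\eta$ cannot be dropped and that recursion cannot be extended to types, whatever tuple of terms represents a natural number and whatever axioms are assumed in the target calculus.
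\end{abstract}

\section{Introduction}

The $\lambda\Pi$-calculus modulo theory~\cite{CD} specifies a theory by typed constants and rewrite rules. Traversié~\cite{T} showed how to transfer proofs between two such theories. A type $A$ of the source is represented by a larger type $A^*$ and a predicate $A^+$. Each constant is represented by two parameters, and each rewrite rule must become a conversion. This last condition is demanding, since no proof can make up for a missing conversion. When it fails, the remedy proposed in~\cite{T} is to replace the rules by equational axioms, which brings in functional extensionality and uniqueness of identity proofs~\cite{BDTW}.

The theories of~\cite{T} share a prelude, which encodes the Calculus of Constructions. We ask which rules can be interpreted in this calculus alone. The most important candidates are the rules of inductive types. Impredicative encodings provide iteration~\cite{BB,PPM}, but they have two well-known defects. First, induction is not derivable: Geuvers proved this for every encoding of the natural numbers in second-order dependent type theory~\cite{G01,G26}. Second, the usual recursor satisfies its equations only on closed data. Sp{\l}awski and Urzyczyn~\cite{SU} proved that positive recursive types cannot be defined in System~F by $\beta$-reduction, and conjectured the same for recursors. The question for $\beta\eta$ is Problem~17 of the TLCA list~\cite{TLCA}. Known ways around these defects extend the calculus, with $\Sigma$-types, identity types and extensionality principles~\cite{AFS}, or with dependent intersections, implicit products and an untyped equality~\cite{JS}.

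Inductive-inductive types are harder still. There, a family is defined at the same time as the type that indexes it, and the type of one eliminator mentions another eliminator. Nordvall Forsberg~\cite{NF} represents them by unindexed data and well-formedness predicates, which yields restricted eliminators. Kaposi, Kov\'acs and Lafont~\cite{KKL} obtain the full eliminators for finitary signatures, in extensional type theory with inductive families.

\paragraph{Contribution.} We introduce \emph{structural theories}. They include inductive families, infinitary inductive-inductive types and small inductive-recursive types~\cite{HMGMA}, with their dependent eliminators. Recursion computes only objects, and recursive constructors take no type argument besides their parameters. Our main result (Theorem~\ref{thm:main}) is that \emph{every structural theory has an interpretation in the pure Calculus of Constructions with $\eta$}. Both translations of every rewrite rule are conversions. The target has no inductive type, $\Sigma$-type, primitive equality or axiom. Unlike the constructions of~\cite{AFS,KKL}, ours translates the whole theory instead of defining the types inside it.

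We then prove that $\eta$ is necessary, and that recursion into types cannot be interpreted (Theorem~\ref{thm:limits}). These two results hold for every representation of natural numbers by tuples, in every context of the calculus.

The translation of terms that we use is the realizability translation of Paulin-Mohring~\cite{PM}, see also~\cite{BL}. Separating data from well-formedness follows~\cite{NF}. Our encoding borrows the pairing trick of Kleene's predecessor, and its abstract type is reminiscent of Mendler's recursion~\cite{M}. The contribution lies in the parameters: a recursion theorem at dependent kinds, applied first to the data and then to the predicates. The conversions obtained the first time are what make it applicable the second time.

\paragraph{Outline of the paper.} Section~\ref{sec:theories} presents the calculus and structural theories. Section~\ref{sec:rec} proves the recursion theorem. Section~\ref{sec:interp} builds the interpretation and derives the transfer of theorems. Section~\ref{sec:limits} proves the two impossibility results.

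\section{Theories in the Calculus of Constructions}
\label{sec:theories}

We first fix the calculus, and then describe the source theories.

\subsection{The Calculus of Constructions Modulo Theory}

Terms are divided into three levels:
\begin{align*}
&\textit{Kinds} & K &\Coloneqq \Prop \mid \Pi(v:U).\,K\\
&\textit{Families} & A,B &\Coloneqq \alpha \mid I \mid \Pi(v:U).\,B \mid \lambda(v:U).\,B \mid B~M\\
&\textit{Objects} & t,u &\Coloneqq x \mid c \mid \lambda(v:U).\,t \mid t~M.
\end{align*}
A declaration $v:U$ is either $x:A$ or $\alpha:K$. The term $M$ is an object or a family, and $I$ and $c$ are constants. A family of kind $\Prop$ is a \emph{type}. Types serve both as propositions and as data types.

A signature $\Sigma$ is a finite set of constants, with closed types or kinds, and of rewrite rules $\ell\lra r$ between objects. The conversion $\equiv$ is the congruence generated by $\beta$, $\eta$ and the instances of the rules. Substitutions respect levels. The typing rules are in Figure~\ref{fig}, where $s,s'\in\{\Prop,\Kind\}$.

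\begin{figure}[ht]
\begin{mathpar}
\inferrule{ }{\vdash\langle\rangle}

\inferrule{\Gamma\vdash U:s\\ v\notin\Gamma}{\vdash\Gamma,v:U}

\inferrule{\vdash\Gamma}{\Gamma\vdash\Prop:\Kind}

\inferrule{\vdash\Gamma\\ k:U\in\Gamma\cup\Sigma}{\Gamma\vdash k:U}

\inferrule{\Gamma\vdash U:s\\ \Gamma,v:U\vdash V:s'}{\Gamma\vdash\Pi(v:U).\,V:s'}

\inferrule{\Gamma\vdash\Pi(v:U).\,V:s\\ \Gamma,v:U\vdash M:V}{\Gamma\vdash\lambda(v:U).\,M:\Pi(v:U).\,V}

\inferrule{\Gamma\vdash M:\Pi(v:U).\,V\\ \Gamma\vdash M':U}{\Gamma\vdash M~M':V[v\leftarrow M']}

\inferrule{\Gamma\vdash M:U\\ \Gamma\vdash V:s\\ U\equiv V}{\Gamma\vdash M:V}
\end{mathpar}
\caption{Typing rules.}
\label{fig}
\end{figure}

A signature is a \emph{theory} when $\vdash U:s$ for each $k:U\in\Sigma$. The whole signature may be used in this check. We require neither an order of declaration nor confluence.

The \emph{pure calculus} is the empty theory. It satisfies weakening, substitution, subject reduction and strong normalization, and convertible terms of the same type have a common reduct~\cite{G93}. Its fragment $F_\omega$ is obtained by forbidding objects in families and object variables as binders of kinds. We write $A\times B$ for $\Pi(\alpha:\Prop).\,(A\ra B\ra\alpha)\ra\alpha$, and similarly for finite products. We only use that the projections of a tuple $\beta$-reduce to its components.

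A \emph{telescope} $\Delta$ is a list of declarations. We write $\Pi\Delta.\,V$ and $\lambda\Delta.\,M$ for iterated binders. As an argument, $\Delta$ stands for the list of its variables. A tuple $\vec M$ \emph{instantiates} $\Delta$ when each component has the declared type or kind, after substitution of the previous components. We then write $V[\vec M]$ for the corresponding substitution. We omit annotations that are determined by the expected type.

\subsection{Structural Theories}

An occurrence of a constant in a family is \emph{exposed} when it is not inside an object or a kind. An occurrence in an object is \emph{exposed} when it is not inside a family or a kind. Our positivity and termination conditions constrain only exposed occurrences.

\begin{definition}[Structural theory]
\label{def:struct}
A theory is structural when its family constants are arranged in a sequence of \emph{blocks}, its object constants are divided into \emph{constructors} and \emph{functions}, and its functions are arranged in a sequence of \emph{groups}, as follows.
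\begin{enumerate}
\item Each family constant $I$ has kind $\Pi\Theta_I.\,\Prop$. The telescope $\Theta_I$ declares family variables $\vec\alpha_I$ and then object variables.

\item Each constructor $c$ has type $\Pi\Delta_c.\,I~\vec s_c$. Some object variables $f$ of $\Delta_c$ are \emph{recursive}, and have type $\Pi\Xi_f.\,J_f~\vec t_f$ with $J_f$ in the block of $I$. The tuples $\vec s_c$ and $\vec t_f$ instantiate $\Theta_I$ and $\Theta_{J_f}$. In the type of $c$, the displayed $I$ and $J_f$ are the only exposed occurrences of constants from the block of $I$ or from later blocks.

\item If $c$ has a recursive variable, then $\Delta_c$ consists of the declarations of $\vec\alpha_I$ followed by object variables, and $\vec s_c$ begins with $\vec\alpha_I$.

\item Each function $\varphi$ has type $\Pi\Theta_I\,(x:I~\Theta_I).\,B_\varphi$ for some $I=I_\varphi$. Within a group, all the $I_\varphi$ belong to the same block.

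\item The rules are one for each function $\varphi$ and each constructor $c$ of $I_\varphi$, of the form
\[
\varphi~\vec s_c~(c~\Delta_c)\ \lra\ \rho~R_1\cdots R_n.
\]
The $R_k$ enumerate the recursive calls $\lambda\Xi_f.\,\psi~\vec t_f~(f~\Xi_f)$, where $f$ is a recursive variable of $c$ and $\psi$ is a function of the group of $\varphi$ with $I_\psi=J_f$. The functions exposed in $\rho$ belong to earlier groups. Finally, $\Delta_c\vdash\rho:\Pi(y_1:U_1)\ldots(y_n:U_n).\,V$, with
\begin{equation}
\label{eq:welltyped}
U_k[\vec y\leftarrow\vec R]\equiv\Pi\Xi_f.\,B_\psi[\vec t_f,\,f~\Xi_f]
\qquad\text{and}\qquad
V[\vec y\leftarrow\vec R]\equiv B_\varphi[\vec s_c,\,c~\Delta_c].
\end{equation}
\end{enumerate}
\end{definition}

Item~2 is strict positivity and item~3 is the smallness condition. Item~5 describes a well-typed definition by structural recursion. Only the generated conversion matters, so a rule may be written in any $\beta\eta$-equivalent form. Further arguments of a function, such as the motive and methods of an eliminator, are quantified inside $B_\varphi$.

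\begin{example}[Inductive families]
\label{ex:nat}
Take $\s{Nat}:\Prop$, with constructors $0$ and $\s S$. Let $\Lambda$ declare $P:\s{Nat}\ra\Prop$, $m_0:P~0$ and $m_1:\Pi x.\,P~x\ra P~(\s S~x)$. The function $\s{ind}:\Pi(x:\s{Nat})\,\Lambda.\,P~x$ has the rules
\[
\s{ind}~0\lra\lambda\Lambda.\,m_0,\qquad
\s{ind}~(\s S~x)\lra(\lambda y\,\Lambda.\,m_1~x~(y~\Lambda))~(\s{ind}~x).
\]
Vectors, $W$-types, dependent pairs of objects and identity types are declared in the same way, with their dependent eliminators. The type arguments in $\vec t_f$ may differ from $\vec\alpha_I$, as they do for perfect trees.
\end{example}

\begin{example}[Contexts and types]
\label{ex:con}
A single block contains $\s{Con}:\Prop$ and $\s{Ty}:\s{Con}\ra\Prop$, with
\[
\s{nil}:\s{Con},\quad \s{ext}:\Pi g.\,\s{Ty}~g\ra\s{Con},\quad \s{base}:\Pi g.\,\s{Ty}~g,\quad
\s{pi}:\Pi g\,a.\,\s{Ty}~(\s{ext}~g~a)\ra\s{Ty}~g.
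\]
Let $\Lambda$ declare the motives $P:\s{Con}\ra\Prop$ and $Q:\Pi g.\,P~g\ra\s{Ty}~g\ra\Prop$, and the methods
\begin{align*}
&m_{\s{nil}}:P~\s{nil},\qquad m_{\s{ext}}:\Pi g\,p\,a.\,Q~g~p~a\ra P~(\s{ext}~g~a),\qquad m_{\s{base}}:\Pi g\,p.\,Q~g~p~(\s{base}~g),\\
&m_{\s{pi}}:\Pi g\,p\,a\,q\,b.\,Q~(\s{ext}~g~a)~(m_{\s{ext}}~g~p~a~q)~b\ra Q~g~p~(\s{pi}~g~a~b).
\end{align*}
The full eliminators $\s{eC}:\Pi g\,\Lambda.\,P~g$ and $\s{eT}:\Pi g\,a\,\Lambda.\,Q~g~(\s{eC}~g~\Lambda)~a$ form a group. For instance,
\[
\s{eT}~g~(\s{pi}~g~a~b)\lra\rho~(\s{eC}~g)~(\s{eT}~g~a)~(\s{eT}~(\s{ext}~g~a)~b)
\]
with $\rho\df\lambda y_1y_2y_3\,\Lambda.\,m_{\s{pi}}~g~(y_1~\Lambda)~a~(y_2~\Lambda)~b~(y_3~\Lambda)$. Here $y_1$ has type $\Pi\Lambda.\,P~g$, $y_2$ has type $\Pi\Lambda.\,Q~g~(y_1~\Lambda)~a$, and $y_3$ has type $\Pi\Lambda.\,Q~(\s{ext}~g~a)~(m_{\s{ext}}~g~(y_1~\Lambda)~a~(y_2~\Lambda))~b$. Condition~\eqref{eq:welltyped} for $y_3$ follows from the rule for $\s{eC}~(\s{ext}~g~a)$. One may add infinitary constructors, for instance of type $\Pi g.\,(\s{Nat}\ra\s{Ty}~g)\ra\s{Ty}~g$.
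\end{example}

\begin{example}[Small induction-recursion]
Sorted lists $\s L:\Prop$ can be defined together with the function $\s{hd}:\s L\ra\s{Nat}$. Besides the empty list, we take $\s{cons}:\Pi(n:\s{Nat})(l:\s L).\,\s{Le}~(\s{hd}~l)~n\ra\s L$, where $\s{Le}$ belongs to an earlier block, and the rule $\s{hd}~(\s{cons}~n~l~p)\lra n$.
\end{example}

\section{Recursion in the Pure Calculus}
\label{sec:rec}

This section takes place in the pure calculus. We build recursors whose equations hold on open terms. Their motives may depend on indices, but not yet on the object being eliminated.

\paragraph{Intuition.} To compute the predecessor of a Church numeral at a type $T$, Kleene runs the numeral at $T\times T$. On $\s S~n$, this runs $n$ at $T\times T$ too, so a variable $n$ cannot be recovered. We let each step choose the type at which its argument is run, provided that it supplies maps in both directions:
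\[
N\df\Pi T.\,T\ra(\Box T\ra T)\ra T
\qquad\text{where}\qquad
\Box T\df\Pi X.\,(X\ra T)\ra(T\ra X)\ra X.
\]
The predecessor can now run the first step at $T\times T$ and the remaining ones at $T$. The coercions cancel out, and an $\eta$-expansion of $n$ remains.

\subsection{Descriptions}

Fix finitely many \emph{sorts} $I$, each with a closed telescope $\Theta_I$. A \emph{carrier} $T$ is a tuple of families $T_I:\Pi\Theta_I.\,\Prop$. A \emph{map} $u:S\Rightarrow T$ is a tuple of objects $u_I:\Pi\Theta_I.\,S_I~\Theta_I\ra T_I~\Theta_I$. Binding or passing a tuple means binding or passing all its components. Identities and composition of maps are defined pointwise, and satisfy the laws of a category up to $\equiv$. An \emph{index} is a pair $\tau=(I,\vec t\,)$ where $\vec t$ instantiates $\Theta_I$. We write $T\tau$ for $T_I~\vec t$ and $u\tau$ for $u_I~\vec t$.

\begin{definition}[Description]
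A description consists of sorts and of finitely many constructor names $c$. Each $c$ has a closed telescope $\Delta_c$, an index $\sigma_c$ over $\Delta_c$, and finitely many \emph{fields}. Each field $f$ has a telescope $\Xi_f$ over $\Delta_c$ and an index $\tau_f$ over $\Delta_c,\Xi_f$. For a carrier $T$ and a map $u$, we write
\[
T_f\df\Pi\Xi_f.\,T\tau_f\qquad\text{and}\qquad u_f~h\df\lambda\Xi_f.\,u\tau_f~(h~\Xi_f).
\]
\end{definition}

The operation $u\mapsto u_f$ preserves identities and composition up to $\equiv$. The next condition says that the type of a field can be recovered from the index of its constructor.

\begin{definition}[Readability]
Let $f$ be a field of $c$, let $\sigma_c=(I,\vec s\,)$, and let $T$ be a carrier made of variables. The field $f$ is readable when there are
\begin{itemize}
\item a telescope $\Upsilon$ over $\Theta_I$, and a tuple $\vec w$ over $\Delta_c$ that instantiates $\Upsilon[\vec s\,]$,
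\item a type $F$ over $T,\Theta_I,\Upsilon$ such that $F[\vec s\,]\equiv T_f$.
\end{itemize}
Here $[\vec s\,]$ substitutes only the variables of $\Theta_I$. A description is readable when all its fields are.
\end{definition}

\subsection{The Encoding}

Fix a readable description. For a carrier $T$, and for maps $u:S\Rightarrow T$ and $v:T\Rightarrow S$, define a carrier $\Box T$ and a map $\Box[u,v]:\Box S\Rightarrow\Box T$ by
\begin{align*}
(\Box T)\tau&\df\Pi X\,(i:X\Rightarrow T)\,(j:T\Rightarrow X).\,X\tau,\\
\Box[u,v]\tau&\df\lambda b\,X\,i\,j.\ b~X~(v\circ i)~(j\circ u).
\end{align*}
The laws of composition and $\eta$ give
\begin{equation}
\label{eq:box}
\Box[\s{id},\s{id}]\equiv\s{id},\qquad
\Box[u',v']\circ\Box[u,v]\equiv\Box[u'\circ u,\ v\circ v'].
\end{equation}
An \emph{algebra} on $T$ is a tuple $g$ of objects $g_c:\Pi\Delta_c.\,((\Box T)_f)_f\ra T\sigma_c$, where $(\cdot)_f$ denotes one argument for each field of $c$. Given $i:X\Rightarrow T$ and $j:T\Rightarrow X$, we obtain an algebra $g^{i,j}$ on $X$ by
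\[
g^{i,j}_c\df\lambda\Delta_c\,\vec h.\ j\sigma_c~\bigl(g_c~\Delta_c~(\Box[i,j]_f~h_f)_f\bigr).
\]
By~\eqref{eq:box}, $g^{\s{id},\s{id}}\equiv g$. We define the closed carrier $N$ and the constructors $\bar c:\Pi\Delta_c.\,(N_f)_f\ra N\sigma_c$ by
\begin{align*}
N\tau&\df\Pi T\,(g\text{ an algebra on }T).\ T\tau,\\
\bar c&\df\lambda\Delta_c\,\vec n\,T\,g.\ g_c~\Delta_c~\bigl(\lambda\Xi_f\,X\,i\,j.\ n_f~\Xi_f~X~g^{i,j}\bigr)_f.
\end{align*}
The fields can be extracted, given a default value to be returned on the other constructors.

\begin{lemma}[Extraction]
\label{lem:child}
For each field $f$ of $c$, there is a closed $\s{get}_f:\Pi\Delta_c.\,N\sigma_c\ra N_f\ra N_f$ such that, for variables $\vec n$ and $k$,
\[
\s{get}_f~\Delta_c~(\bar c~\Delta_c~\vec n)~k\equiv n_f.
\]
\end{lemma}

\begin{proof}
Let $I$, $\Upsilon$, $\vec w$ and $F$ be given by readability. Let $T$ be a carrier and $g$ an algebra on $T$, both made of variables. Put $W_I\df\lambda\Theta_I.\,\Pi\Upsilon.\,F\ra F$, and $W_J\df\lambda\Theta_J.\,\Pi(\alpha:\Prop).\,\alpha\ra\alpha$ for $J\neq I$. Each $W\tau$ is inhabited by an identity function $\varepsilon\tau$, and $W\sigma_c\equiv\Pi\Upsilon[\vec s\,].\,T_f\ra T_f$. Define
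\[
T'\tau\df T\tau\times W\tau,\qquad
\s{in}\,\tau\df\lambda t.\,\langle t,\varepsilon\tau\rangle,\qquad
\s{out}\,\tau\df\s{fst}.
\]
Then $\s{out}\circ\s{in}\equiv\s{id}$. Define an algebra $g'$ on $T'$ by
\[
g'_d\df\lambda\Delta_d\,\vec h.\ \bigl\langle\, g_d~\Delta_d~(\Box[\s{out},\s{in}]_e~h_e)_e,\ r_d\,\bigr\rangle,
\]
where $e$ ranges over the fields of $d$. We take $r_d\df\varepsilon\sigma_d$ for $d\neq c$, and
\[
r_c\df\lambda\Upsilon[\vec s\,]\,(z:T_f)\,\Xi_f.\ h_f~\Xi_f~T~\s{in}~\s{out}.
\]
By~\eqref{eq:box}, $\Box[\s{out},\s{in}]\circ\Box[\s{in},\s{out}]\equiv\Box[\s{out}\circ\s{in},\ \s{out}\circ\s{in}]\equiv\s{id}$. It follows that $(g')^{\s{in},\s{out}}\equiv g$. Now put
\[
\s{get}_f\df\lambda\Delta_c\,n\,k\,\Xi_f\,T\,g.\ \s{snd}\,(n~T'~g')~\vec w~(\lambda\Xi_f.\,k~\Xi_f~T~g)~\Xi_f.
\]
For $n=\bar c~\Delta_c~\vec n$, the second component of $n~T'~g'$ is convertible to $\lambda\Upsilon[\vec s\,]\,z\,\Xi_f.\,n_f~\Xi_f~T~(g')^{\s{in},\s{out}}$. Hence $\s{get}_f~\Delta_c~n~k\equiv\lambda\Xi_f\,T\,g.\,n_f~\Xi_f~T~g\equiv n_f$.
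\end{proof}

Consider finitely many names $\varphi$, each with a sort $I_\varphi$ and a closed \emph{motive} $P_\varphi:\Pi\Theta_{I_\varphi}.\,\Prop$. A \emph{call} of $c$ is a pair $(f,\psi)$, where $f$ is a field of $c$ and $I_\psi$ is the sort of $\tau_f$.

\begin{theorem}[Recursion]
\label{thm:rec}
Fix a readable description. For all $\varphi$ and $c$ such that $\sigma_c$ has sort $I_\varphi$, let
\[
m_{\varphi,c}:\Pi\Delta_c.\,(N_f)_f\ra(\Pi\Xi_f.\,P_\psi\tau_f)_{(f,\psi)}\ra P_\varphi\sigma_c
\]
be a closed term, where $(f,\psi)$ ranges over the calls of $c$. Then there are closed terms $\bar\varphi:\Pi\Theta_I.\,N_I~\Theta_I\ra P_\varphi~\Theta_I$, with $I=I_\varphi$, such that
\[
\bar\varphi\,\sigma_c~(\bar c~\Delta_c~\vec n)\equiv
m_{\varphi,c}~\Delta_c~\vec n~\bigl(\lambda\Xi_f.\ \bar\psi\,\tau_f~(n_f~\Xi_f)\bigr)_{(f,\psi)}.
\]
\end{theorem}

\begin{proof}
For $\tau$ of sort $I$, let $S\tau$ be the product of $N\tau$ and of the types $N\tau\ra P_\varphi\tau$ with $I_\varphi=I$. Write $\pi_0$ and $\pi_\varphi$ for its projections. Define an algebra $a$ on $S$ by
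\[
a_c\df\lambda\Delta_c\,\vec h.\ \Bigl\langle\,\bar c~\Delta_c~\vec k,\ \ \Bigl(\lambda n.\ m_{\varphi,c}~\Delta_c~\vec o~\bigl(\lambda\Xi_f.\,\pi_\psi\,(h_f~\Xi_f~S~\s{id}~\s{id})~(o_f~\Xi_f)\bigr)_{(f,\psi)}\Bigr)_\varphi\,\Bigr\rangle,
\]
where $k_f\df\lambda\Xi_f.\,\pi_0\,(h_f~\Xi_f~S~\s{id}~\s{id})$ and $o_f\df\s{get}_f~\Delta_c~n~k_f$. The first component only serves to provide the default values. Put $\bar\varphi\,\tau\df\lambda n.\,\pi_\varphi\,(n~S~a)~n$.

Let $n=\bar c~\Delta_c~\vec n$. Then $n~S~a\equiv a_c~\Delta_c~\vec h$, where $h_f~\Xi_f~S~\s{id}~\s{id}\equiv n_f~\Xi_f~S~a^{\s{id},\s{id}}\equiv n_f~\Xi_f~S~a$. Lemma~\ref{lem:child} gives $o_f\equiv n_f$. Therefore
\[
\bar\varphi\,\sigma_c~n\equiv m_{\varphi,c}~\Delta_c~\vec n~\bigl(\lambda\Xi_f.\ \pi_\psi\,(n_f~\Xi_f~S~a)~(n_f~\Xi_f)\bigr)_{(f,\psi)},
\]
which is the required equation, by definition of $\bar\psi$.
\end{proof}

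\section{Interpretation of Structural Theories}
\label{sec:interp}

We now define the translation of terms, construct its parameters, and show which statements it transfers.

\subsection{Interpretation of Terms}

\paragraph{Intuition.} An object $t:A$ is represented by $t^*:A^*$ and by a witness $t^+:A^+~t^*$. In~\cite{T}, translated predicates may depend on witnesses, and proof irrelevance is assumed in order to interpret induction. We use instead Paulin-Mohring's translation~\cite{PM}. The type $A^*$ forgets all dependencies on objects. The predicate $A^+$ restores them, but it mentions only their first components. Hence no type depends on a witness.

\begin{definition}[Interpretation of terms]
Each variable $v$ has two copies $v^*$ and $v^+$, and each constant $k$ has two parameters $k^*$ and $k^+$, all of the same level as the original. The translation of a kind $K$ is a kind $K^+\{X\}$ with a place for a family $X$. For a type $A$, we write $A^+\{X\}$ for $A^+~X$. The special clauses are
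\begin{align*}
\Prop^*&\df\Prop & \Prop^+\{X\}&\df X\ra\Prop\\
(\Pi(x:A).\,K)^*&\df K^* & (\Pi(x:A).\,K)^+\{X\}&\df\Pi(x^*:A^*).\,K^+\{X\}\\
(\lambda(x:A).\,B)^*&\df B^* & (\lambda(x:A).\,B)^+&\df\lambda(x^*:A^*).\,B^+\\
(B~t)^*&\df B^* & (B~t)^+&\df B^+~t^*.
\end{align*}
In the other cases, $(\cdot)^*$ commutes with products, abstractions and applications, and
\begin{align*}
(\Pi(\alpha:K).\,K')^+\{X\}&\df\Pi(\alpha^*:K^*)(\alpha^+:K^+\{\alpha^*\}).\,K'^+\{X~\alpha^*\}\\
(\Pi(v:U).\,B)^+&\df\lambda(z:(\Pi(v:U).\,B)^*).\,\Pi(v^*:U^*)(v^+:U^+\{v^*\}).\,B^+~(z~v^*)\\
(\lambda(v:U).\,M)^+&\df\lambda(v^*:U^*)(v^+:U^+\{v^*\}).\,M^+\\
(M~M')^+&\df M^+~M'^*~M'^+.
\end{align*}
\end{definition}

A declaration $v:U$ yields $v^*:U^*$ and $v^+:U^+\{v^*\}$. A telescope $\Gamma$ has four translations, according to the copies that are kept:
\[
\lv\Gamma1:\ \alpha^*\qquad\quad
\lv\Gamma2:\ \alpha^*,x^*\qquad\quad
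\lv\Gamma3:\ \alpha^*,\alpha^+,x^*\qquad\quad
\lv\Gamma4:\ \alpha^*,\alpha^+,x^*,x^+.
\]
These are the variables that may occur in $A^*$, $t^*$, $A^+$ and $t^+$, respectively. We use the same notation for tuples. Thus
\begin{gather*}
(B~\vec M)^*=B^*~\lv{\vec M}1,\quad (t~\vec M)^*=t^*~\lv{\vec M}2,\quad
(B~\vec M)^+=B^+~\lv{\vec M}3,\quad (t~\vec M)^+=t^+~\lv{\vec M}4,\\
(\Pi\Theta.\,\Prop)^+\{X\}=\Pi\lv\Theta3.\,X~\lv\Theta1\ra\Prop,\qquad
(\Pi\Delta.\,B)^+~z\equiv\Pi\lv\Delta4.\,B^+~(z~\lv\Delta2).
\end{gather*}

\begin{definition}[Interpretation of theories]
\label{def:interp}
An interpretation of a theory $\Sigma$ in the pure calculus consists of parameters such that:
\begin{enumerate}
\item $\vdash k^*:U^*$ for each $k:U\in\Sigma$,
\item $\vdash k^+:U^+\{k^*\}$ for each $k:U\in\Sigma$,
\item $\ell^*\equiv r^*$ and $\ell^+\equiv r^+$, by $\beta\eta$ only, for each $\ell\lra r\in\Sigma$.
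\end{enumerate}
A parameter that has the required type or kind is called \emph{correct}.
\end{definition}

\begin{proposition}[Substitution and conversion]
\label{prop:conv}
We have $(U[v\leftarrow M])^*=U^*[v^*\leftarrow M^*]$ and $(U[v\leftarrow M])^+=U^+[v^*\leftarrow M^*,v^+\leftarrow M^+]$ for every term $U$. Moreover, suppose that $U\equiv V$ in $\Sigma$.
\begin{enumerate}
\item For families and kinds, $U^*\equiv V^*$. For kinds, $U^+\{X\}\equiv V^+\{X\}$.
\item If $\ell^*\equiv r^*$ for all rules, then $U^*\equiv V^*$ for objects and $U^+\equiv V^+$ for families.
\item If in addition $\ell^+\equiv r^+$ for all rules, then $U^+\equiv V^+$ for objects.
\end{enumerate}
\end{proposition}

\begin{proof}
The substitution equations follow by induction on $U$. By these equations, each translation sends a $\beta$- or $\eta$-contraction to zero, one or two contractions. It sends an instance of a rule to an instance of the translated rule. It remains to see which translations of subterms occur in each case. The $*$-translation of a family or kind discards all objects. The $+$-translation of a kind contains only $*$-translations of families. This gives~(1). The terms $t^*$ and $A^+$ contain no $+$-translation of an object, which gives~(2). Under the hypothesis of~(3), no case is left out.
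\end{proof}

We will use the typing of the translation while the parameters are still under construction. We therefore record what each part needs. Parameters may be typed in a fixed context, which we leave implicit. In particular, they may be variables.

\begin{proposition}[Typing]
\label{prop:typing}
The following implications go from a theory $\Sigma$ to the pure calculus.
\begin{enumerate}
\item If $\Gamma\vdash A:K$, then $\lv\Gamma1\vdash A^*:K^*$, provided that $I^*$ is correct for each $I$ exposed in $A$.
\item If $\Gamma\vdash t:A$, then $\lv\Gamma2\vdash t^*:A^*$, provided that all $I^*$ are correct, and that $c^*$ is correct for each $c$ exposed in $t$.
\item If $\Gamma\vdash A:K$, then $\lv\Gamma3\vdash A^+:K^+\{A^*\}$, provided that all $k^*$ are correct, and that $I^+$ is correct for each $I$ exposed in $A$.
\item If $\Gamma\vdash t:A$, then $\lv\Gamma4\vdash t^+:A^+~t^*$, provided that all $k^*$ and $I^+$ are correct, that $\ell^*\equiv r^*$ for all rules, and that $c^+$ is correct for each $c$ exposed in $t$.
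\end{enumerate}
\end{proposition}

\begin{proof}
We prove the four items in order, each by induction on the derivation. The kind $K^*$ is built from $\Prop$ by arrows, so it is always well-formed. Before~(3), we also check by induction that $\Gamma\vdash K:\Kind$ implies $\lv\Gamma3,X:K^*\vdash K^+\{X\}:\Kind$. This uses only~(1), since no parameter $I^+$ occurs in $K^+$. At each stage, the translated contexts are well-formed by what precedes.
\begin{itemize}
\item \emph{Variables and constants.} We use the translated context, or the correctness of the parameter.
\item \emph{Product.} For $\Pi(v:U).\,B$, we weaken the induction hypothesis on $B$ by the missing copies of $v$. In~(1), we then form the product. In~(3), $z~v^*$ has type $B^*$, so $B^+~(z~v^*)$ is a type. We form two products and abstract over $z$.
\item \emph{Abstraction.} We abstract over the copies of $v$ present in the translated context. In~(3) and~(4), the expected type is reached by $(\lambda v^*.\,M^*)~v^*\equiv M^*$. For $\lambda(x:A).\,B$ no conversion is needed, as its $*$-translation is $B^*$.
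\item \emph{Application.} The function expects exactly the components of the argument that are kept at this stage. They are typed by the induction hypothesis or by an earlier item. We conclude with the substitution equations.
\item \emph{Conversion.} We use Proposition~\ref{prop:conv}(1) for the first three items, and Proposition~\ref{prop:conv}(2) for the last.
\end{itemize}
Each use of the induction hypothesis concerns the subject itself or an immediate subterm of the same level. The assumption on exposed constants is therefore inherited.
\end{proof}

\subsection{Parameters for Structural Theories}

\begin{theorem}[Interpretation]
\label{thm:main}
Every structural theory $\Sigma$ has an interpretation in the pure Calculus of Constructions with $\beta\eta$-conversion. Consequently, if $\Gamma\vdash t:A$ in $\Sigma$, then
\[
\lv\Gamma4\vdash t^*:A^*\qquad\text{and}\qquad\lv\Gamma4\vdash t^+:A^+~t^*
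\]
in the pure calculus, and $M\equiv M'$ in $\Sigma$ implies $M^*\equiv M'^*$ and $M^+\equiv M'^+$.
\end{theorem}

\begin{proof}
The consequence follows from Propositions~\ref{prop:conv} and~\ref{prop:typing}. We construct the parameters in four steps. Each step is completed for the whole theory before the next one starts.

\medskip\noindent\emph{Step 1: the parameters $I^*$ and $c^*$.}
We treat the blocks in order. To a block we associate the following description. Its sorts are the constants $I$ of the block, with telescopes $\lv{\Theta_I}1$. A constructor $c$ of $I$ has the telescope $\lv{\Delta_c}2$ without the recursive variables $f^*$, and the index $(I,\lv{\vec s_c}1)$. Each recursive variable $f$ gives a field, with telescope $\lv{\Xi_f}2$ and index $(J_f,\lv{\vec t_f}1)$.

By strict positivity, these data involve only parameters of earlier blocks. They are well-typed by Proposition~\ref{prop:typing}(1). Removing or reordering object variables is harmless, since no $*$-translated type contains one.

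If $c$ has a field $f$, then by smallness $\lv{\vec s_c}1$ is the list $\vec\alpha_I^{\,*}$ of the variables of $\lv{\Theta_I}1$. Apart from $T$, these are the only free variables of $T_f$. Hence $f$ is readable, with $\Upsilon$ empty and $F\df T_f$. We take $I^*\df N_I$, and we take for $c^*$ the term $\bar c$ with its arguments reordered. These parameters are correct.

\medskip\noindent\emph{Step 2: the parameters $\varphi^*$.}
We treat the groups in order. We apply Theorem~\ref{thm:rec} to the description of the relevant block, with
\[
P_\varphi\df\lambda\lv{\Theta_I}1.\,B_\varphi^*
\qquad\text{and}\qquad
m_{\varphi,c}\df\lambda\lv{\Delta_c}2.\,\rho^*,
\]
where $I=I_\varphi$ and the recursive variables are abstracted last. The functions exposed in $\rho$ have already been treated, so $\rho^*$ is typed by Proposition~\ref{prop:typing}(2). By~\eqref{eq:welltyped} and Proposition~\ref{prop:conv}(1), we have $U_k^*\equiv\Pi\lv{\Xi_f}2.\,P_\psi~\lv{\vec t_f}1$ and $V^*\equiv P_\varphi~\lv{\vec s_c}1$. So $m_{\varphi,c}$ has the required type. The parameter
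\[
\varphi^*\df\lambda\lv{\Theta_I}2\,x^*.\ \bar\varphi~\lv{\Theta_I}1~x^*
\]
is correct. It discards its object indices, so the equations of Theorem~\ref{thm:rec} give $\ell^*\equiv r^*$ for every rule.

\medskip\noindent\emph{Step 3: the parameters $I^+$ and $c^+$.}
We treat the blocks in order again, with a second description. The sort $I$ now has the telescope $\lv{\Theta_I}3,\ x:I^*~\lv{\Theta_I}1$. A constructor $c$ of $I$ has the telescope $\lv{\Delta_c}4$ without the witnesses $f^+$ of the recursive variables. Each recursive variable $f$ gives a field with telescope $\lv{\Xi_f}4$. The indices are
\[
\sigma_c\df\bigl(I,\ \lv{\vec s_c}3,\ c^*~\lv{\Delta_c}2\bigr)
\qquad\text{and}\qquad
\tau_f\df\bigl(J_f,\ \lv{\vec t_f}3,\ f^*~\lv{\Xi_f}2\bigr).
\]
These data may contain any parameter $k^*$, and all of those are now defined. They contain no $+$-parameter of an object constant. By strict positivity, they contain $J^+$ only for $J$ in an earlier block. They are well-typed by Proposition~\ref{prop:typing}(2,3), and no type in them mentions a witness $x^+$. In particular, the telescope of a sort does not mention the predicates being defined, even when the block is inductive-inductive.

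We show that a field $f$ of $c$ is readable. Let $y_1:Y_1,\ldots,y_q:Y_q$ be all the object declarations of $\lv{\Delta_c}2$, including the recursive ones. By smallness, the types $Y_k$ depend only on $\vec\alpha_I^{\,*}$. For each $k$, apply Theorem~\ref{thm:rec} to the description of Step~1, with a single motive $\lambda\vec\alpha_I^{\,*}.\,Y_k\ra Y_k$. The method for $c$ returns the constant function with value $y_k$, and the other methods return the identity. We obtain closed terms
\[
p_k:\Pi\vec\alpha_I^{\,*}.\,I^*~\vec\alpha_I^{\,*}\ra Y_k\ra Y_k
\qquad\text{with}\qquad
p_k~\vec\alpha_I^{\,*}~(c^*~\lv{\Delta_c}2)~y'\equiv y_k.
\]
Apart from $T$, the free variables of $T_f$ are among $\vec\alpha_I^{\,*}$, $\vec\alpha_I^{\,+}$ and $\vec y$. The variables $\vec\alpha_I^{\,*}$ and $\vec\alpha_I^{\,+}$ also belong to the telescope of the sort $I$, and $\sigma_c$ leaves them unchanged. Take
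\[
\Upsilon\df(y'_1:Y_1,\ldots,y'_q:Y_q),\qquad \vec w\df\vec y,\qquad
F\df T_f\bigl[y_k\leftarrow p_k~\vec\alpha_I^{\,*}~x~y'_k\bigr]_{k\leq q}.
\]
The type $F$ is well-formed by substitution. At the index $\sigma_c$, the variable $x$ becomes $c^*~\lv{\Delta_c}2$, so $F$ converts to $T_f$. Hence $f$ is readable.

We take for $I^+$ and $c^+$ the carrier and constructors of this second description, with the arguments of the latter reordered. The kind of $I^+$ is $(\Pi\Theta_I.\,\Prop)^+\{I^*\}$. The type of the field $f$ converts to $(\Pi\Xi_f.\,J_f~\vec t_f)^+~f^*$, which is the type of $f^+$. The result type of $c^+$ converts to $(I~\vec s_c)^+~(c^*~\lv{\Delta_c}2)$. So these parameters are correct.

\medskip\noindent\emph{Step 4: the parameters $\varphi^+$.}
We treat the groups in order. We apply Theorem~\ref{thm:rec} to the description of Step~3, with
\begin{align*}
Q_\varphi&\df\lambda\lv{\Theta_I}3\,x^*.\ B_\varphi^+~(\varphi^*~\lv{\Theta_I}2~x^*),\\
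m_{\varphi,c}&\df\lambda\lv{\Delta_c}4\,h_1\ldots h_n.\ \rho^+~R_1^*~h_1\cdots R_n^*~h_n,
\end{align*}
where the witnesses $f^+$ are abstracted last in $\lv{\Delta_c}4$. We check the type of this method. By Proposition~\ref{prop:typing}(4),
\[
\rho^+:\Pi(y_1^*:U_1^*)(y_1^+:U_1^+~y_1^*)\ldots(y_n^*:U_n^*)(y_n^+:U_n^+~y_n^*).\ V^+~(\rho^*~\vec y^{\,*}),
\]
and no $y_k^+$ occurs in these types. Let $R_k$ be the call $(f,\psi)$. By~\eqref{eq:welltyped} and Proposition~\ref{prop:conv}, $R_k^*$ has type $U_k^*$, and the type expected after it is
\[
(U_k[\vec y\leftarrow\vec R])^+~R_k^*\ \equiv\ (\Pi\Xi_f.\,B_\psi[\vec t_f,\,f~\Xi_f])^+~R_k^*\ \equiv\ \Pi\lv{\Xi_f}4.\,Q_\psi\tau_f.
\]
This is the type of $h_k$. Writing $\ell\lra r$ for the rule, the result has type
\[
(V[\vec y\leftarrow\vec R])^+~r^*\ \equiv\ (B_\varphi[\vec s_c,\,c~\Delta_c])^+~\ell^*\ \equiv\ Q_\varphi\sigma_c,
\]
where we use $\ell^*\equiv r^*$ from Step~2. Theorem~\ref{thm:rec} therefore provides terms $\hat\varphi$, and
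\[
\varphi^+\df\lambda\lv{\Theta_I}4\,x^*\,x^+.\ \hat\varphi~\lv{\Theta_I}3~x^*~x^+
\]
is a correct parameter. It discards the witnesses of its object indices. Hence the recursive calls in the equation of Theorem~\ref{thm:rec} convert to the $R_k^+$, and this equation reads
\[
\ell^+\equiv\rho^+~R_1^*~R_1^+\cdots R_n^*~R_n^+=r^+.
\]
All the conditions of Definition~\ref{def:interp} are satisfied.
\end{proof}

\subsection{Transfer of Theorems}

For ordinary statements about data, the translation amounts to relativizing quantifiers. Write $t=_Au$ for the Leibniz equality $\Pi(P:A\ra\Prop).\,P~t\ra P~u$. An \emph{equational formula} is built from equalities by implication and by quantification over objects of arbitrary types. Its relativization is
\[
(t=_Au)^r\df(t^*=_{A^*}u^*),\qquad
(\Phi\ra\Psi)^r\df\Phi^r\ra\Psi^r,\qquad
(\Pi(x:A).\,\Phi)^r\df\Pi(x^*:A^*).\,A^+~x^*\ra\Phi^r.
\]

\begin{theorem}[Transfer and consistency]
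Let $\Sigma$ be a structural theory.
\begin{enumerate}
\item If a closed equational formula $\Phi$ is provable in $\Sigma$, then $\Phi^r$ is provable in the pure calculus.
\item $\Sigma$ does not prove $\Pi(\alpha:\Prop).\,\alpha$. It proves no closed equation $c~\vec M=c'~\vec M'$ between distinct, fully applied constructors of the same family constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Define $e_\Phi:\Phi^*$ as the polymorphic identity for an equality, and as a constant function returning the previously defined term for an implication or a quantification. We show by induction on $\Phi$ that the pure calculus proves
\[
\text{(a)}\ \ \Pi z.\,\Phi^+~z\ra\Phi^r\qquad\text{and}\qquad\text{(b)}\ \ \Phi^r\ra\Phi^+~e_\Phi.
\]
For an equality, $\Phi^+~z$ converts to $\Pi P^*\,P^+\,(y:P^*).\,P^+~t^*~y\ra P^+~u^*~(z~P^*~y)$. For~(a), given $Q$ and $q:Q~t^*$, we take $P^*\df Q~t^*$, $P^+\df\lambda a\,y.\,Q~a$ and $y\df q$. For~(b), we apply the equality to $\lambda a.\,P^+~a~y$. For $\Phi\ra\Psi$, (a) follows from (b) for $\Phi$ and (a) for $\Psi$, while (b) follows from (a) for $\Phi$ and (b) for $\Psi$. For a quantifier, we apply the induction hypothesis pointwise. We conclude by Theorem~\ref{thm:main} and~(a).

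(2) The type $\Pi\alpha.\,\alpha$ is its own $*$-translation, and it has no closed normal inhabitant in the pure calculus. A closed normal proof of a Leibniz equality in the pure calculus is $\lambda P\,h.\,h$, so its two sides are convertible. By~(1), a proof of the equation would give $(c~\vec M)^*\equiv(c'~\vec M')^*$. But Theorem~\ref{thm:rec} yields a function sending these terms to the two Church booleans, which are not convertible.
\end{proof}

\subsection{Examples of Interpretation}

In Example~\ref{ex:nat}, $\s{Nat}^*$ is the type $N$ displayed at the beginning of Section~\ref{sec:rec}, and
\[
\s{Nat}^+~x\equiv\Pi(T:N\ra\Prop).\,T~0^*\ra(\Pi y.\,\Box T~y\ra T~(\s S^*~y))\ra T~x.
\]
Any proof by induction of $\Pi x.\,\s{plus}~x~0=x$ becomes a proof of $\Pi x^*.\,\s{Nat}^+~x^*\ra\s{plus}^*~x^*~0^*=x^*$ without axioms. Its computation steps remain computation steps.

In Example~\ref{ex:con}, $\s{Con}^*$ and $\s{Ty}^*$ are types of raw syntax, while $\s{Con}^+~g$ and $\s{Ty}^+~g~a$ express well-formedness. In the case of $\s{pi}$, the induction hypothesis on $b$ mentions $\s{eC}^*~(\s{ext}^*~g~a)$, whereas the method expects an application of $m_{\s{ext}}^*$. These agree by conversion, for arbitrary raw $g$ and $a$. No transport, and hence no coherence condition, is needed.

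\section{Limits of the Interpretation}
\label{sec:limits}

We now show that two features of Theorem~\ref{thm:main} are forced. We allow a natural number to be represented by any tuple of objects and families. The target may be any context of the pure calculus, so it may contain arbitrary axioms.

\begin{definition}[Counter]
A counter in a context $\Gamma$ of the pure calculus consists of a telescope $\Theta$ over $\Gamma$, a tuple $\vec z$ over $\Gamma$ and tuples $\vec s,\vec p$ over $\Gamma,\Theta$ that all instantiate $\Theta$, a term $\Gamma,\Theta\vdash M:U$, and distinct variables $a:U$ and $b:U$ of $\Gamma$, such that
\[
\vec p\,[\vec s\,]\equiv\Theta,\qquad M[\vec z\,]\equiv a,\qquad M[\vec s\,]\equiv b.
\]
\end{definition}

These are the equations of a predecessor and of a test for zero. Theorem~\ref{thm:rec} provides counters in which $a$ and $b$ are objects.

\begin{theorem}[Limits]
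\label{thm:limits}
In every counter:
\begin{enumerate}
\item $U$ is not the kind $\Prop$,
\item at least one of the equations fails for $\beta$-conversion.
\end{enumerate}
\end{theorem}

For the second item we need two lemmas, which are related to the study of $\beta$-left-invertible terms of System~F in~\cite{SU}. Our proof is by a reduction to Russell's paradox.

\begin{lemma}
\label{lem:abs}
Let $s,p:A\ra A$ be objects of $F_\omega$ in some context, with $p~(s~x)=_\beta x$ for a fresh $x$. Then the $\beta$-normal form of $s~x$ is not an abstraction.
\end{lemma}

\begin{proof}
Take fresh variables $o:\Prop$, $d:o$ and $e:o\ra o$, and put $D(B)\df B\times(B\ra o)$. Translate families by $(\Pi(v:U).\,B)^\circ\df D(\Pi(v:U^\circ).\,B^\circ)$, homomorphically in the other cases, and leave kinds unchanged. Translate objects into untyped terms, with Church pairs and $k\df\lambda w.\,d$:
\[
x^\circ\df x,\quad(\lambda x.\,t)^\circ\df\langle\lambda x.\,t^\circ,k\rangle,\quad
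(\lambda\alpha.\,t)^\circ\df\langle t^\circ,k\rangle,\quad
(t~u)^\circ\df\s{fst}~t^\circ~u^\circ,\quad(t~B)^\circ\df\s{fst}~t^\circ.
\]
This translation commutes with substitution and preserves $\beta$-conversion. By induction on typing, if $t:B$ then $t^\circ$ is the untyped erasure of an object of type $B^\circ$.

Suppose that the normal form $t$ of $s~x$ is an abstraction. Then $A^\circ\equiv D(C)$ for some $C$, and $t^\circ=\langle t',k\rangle$ with $t'$ of type $C$. Put $q~m\df\s{fst}~p^\circ~\langle m,k\rangle$, so that $q~t'=_\beta x$. With a fresh $m_0:C$, define
\[
\s{app}~m\df\s{snd}\,(q~m):C\ra o,\qquad \s{lam}~f\df t'[x\leftarrow\langle m_0,f\rangle]:C.
\]
Then $\s{app}\,(\s{lam}~f)=_\beta f$. Let $\delta\df\s{lam}\,(\lambda m.\,e~(\s{app}~m~m))$ and $\omega\df\s{app}~\delta~\delta$. We get $\omega=_\beta e~\omega$. As the erasure of a well-typed object, $\omega$ has a normal form $\nu$. Confluence gives $\nu=e~\nu$, which is impossible.
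\end{proof}

\begin{lemma}
\label{lem:perm}
In $F_\omega$, let $\vec s$ and $\vec p$ be tuples over $x_1:A_1,\ldots,x_n:A_n$ that instantiate this telescope, with $p_j[\vec s\,]=_\beta x_j$ for all $j$. Then $\vec s$ is $\beta$-convertible to a permutation of $\vec x$.
\end{lemma}

\begin{proof}
Take the $s_i$ normal, and rename the variables $\vec x$ in $s_i$ into fresh copies $\vec x^{\,i}$. The normal form of $p_j[\vec s\,]$ becomes $x_j$ when the copies are identified. It is therefore $x_j^{\pi(j)}$ for some index $\pi(j)$. Abstracting this variable in $s_{\pi(j)}$ gives $u_j:A_j\ra A_{\pi(j)}$. Abstracting the $\pi(j)$-th argument of $p_j$, with the other $s_i$ in place, gives a $\beta$-left inverse $v_j$ of $u_j$.

Let $j$ lie on a cycle of $\pi$. Compose the $u_i$ around this cycle, ending with $u_j$. The composite is a left-invertible map from $A_{\pi(j)}$ to itself. By Lemma~\ref{lem:abs}, $s_{\pi(j)}$ is not an abstraction. Substituting it in a normal term thus creates no redex. From $v_j~(u_j~x)=_\beta x$ we deduce that $s_{\pi(j)}$ is the variable $x_j^{\pi(j)}$ itself. It contains no other variable, so $j$ is the only preimage of $\pi(j)$.

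Hence no element outside a cycle is mapped into a cycle. So every $j$ lies on a cycle, $\pi$ is a permutation, and before renaming $s_{\pi(j)}=x_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
The translation $(\cdot)^*$ sends a counter to a counter in $F_\omega$, and it preserves $\beta$-conversion. We may thus assume that families contain no objects. Let $\vec\alpha$ be the family variables of $\Theta$.

(1) Suppose that $U=\Prop$. Families are simply typed terms over the base kind $\Prop$. Interpret them in the full hierarchy over $\{0,1\}$, with the Boolean meaning of products, and with $a$ and $b$ sent to $0$ and $1$. The values of $\vec\alpha$ form a finite set. On this set, $\vec s$ denotes an injection, hence a surjection. So the value of $\vec z$ is in the range of $\vec s$. At this value $M$ denotes both $0$ and $1$, a contradiction.

(2) Suppose that the equations hold by $\beta$. Simply typed terms can be regarded as objects of $F_\omega$, by reading $\Prop$ as a type variable and the product formers as variables. This preserves and reflects $\beta$-conversion. By Lemma~\ref{lem:perm}, the family components of $\vec s$ permute $\vec\alpha$. Some iterate of the substitution $\vec s$ therefore fixes $\vec\alpha$, and so does its left inverse, the same iterate of $\vec p$. Lemma~\ref{lem:perm} then applies to the object components of these iterates. Hence $\vec s^{\;m}=_\beta\Theta$ for some $m\geq1$. It follows that $M=_\beta M[\vec s\,][\vec s^{\;m-1}]=_\beta b$. Thus $a=_\beta M[\vec z\,]=_\beta b$, a contradiction.
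\end{proof}

\section{Conclusion}

The rewrite rules of structural theories can be turned into $\beta\eta$-conversions of the pure Calculus of Constructions. This covers dependent induction and the full eliminators of infinitary inductive-inductive types, provided that recursive constructors are small and that elimination produces objects. Without $\eta$, even the predecessor and the test for zero are out of reach. With $\eta$, the test for zero still cannot return a type.

\paragraph{Practical application.} The prelude of~\cite{T} represents our kinds by terms of type $\mathit{Set}$ and our types by terms of type $\mathit{El}~o$. This encoding~\cite{CD} commutes with abstraction and application. It therefore carries our parameters into the $\lambda\Pi$-calculus modulo theory, when $\eta$ is enabled. Proofs in a structural theory can then be checked with the rules of the prelude alone. We have not implemented the translation, and we make no claim about the cost of checking its output.

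\paragraph{Theoretical application.} Theorem~\ref{thm:rec} applies to any readable description, so it may serve other translations. We used smallness only to establish readability. We have not determined which recursive constructors with additional type arguments can be interpreted, such as that of Aczel's sets, of type $\Pi\alpha.\,(\alpha\ra V)\ra V$. Nor do we treat definitions that are positive without being strictly positive.

\end{document}
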